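\documentclass[letterpaper, 12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[ ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Efron--Stein inequality for exchangeable pairs in \(L^p\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Given independent exchangeable pairs \((X_i,Y_i)\), let \(Z_i=f(X_1,\ldots,X_i,Y_{i+1},\ldots,Y_n)\) and \(S^2=\sum_i(Z_i-Z_{i-1})^2\). Baslingker and Vir\'ag proved that \(\|Z_n-Z_0\|_2\le\|S\|_2\). We show that for \(p\ge2\) the best constant in the \(L^p\) version, uniformly over \(n\), \(f\) and the laws, has order \(p\) rather than \(\sqrt p\). A construction on the discrete cube shows that \(S\le1\) gives exponential tails and nothing better. For i.i.d.\ exchangeable pairs with a fixed finite support, \(S\le 1\) gives dimension-free Gaussian tails exactly when the support graph has no bipartite component.
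\end{abstract}

\section{Introduction}

The inequality of \citet{efron1981} and \citet{steele1986} controls a function of independent variables through its changes under resampling. \citet{baslingker2026} showed that the resampled values need not be independent of the original ones: exchangeability of each pair is enough. Their formulation follows the path from one sample to the other, changing one coordinate at each step, and sums the squared increments along the way.

Much of the use of the classical inequality comes from its extensions to higher moments, which have constants of order \(\sqrt p\) and yield Gaussian concentration. We ask whether the inequality for exchangeable pairs can be improved in the same way. It cannot. We construct functions on the discrete cube whose squared increments sum to at most 1 along every path, but whose tails are only exponential (Theorem~\ref{t:example}). A matching upper bound (Theorem~\ref{t:upper}) shows that the optimal \(L^p\) constant has order \(p\).

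We then locate the source of the failure. Gaussian concentration survives when the spectra of the pairs stay away from \(-1\) (Theorem~\ref{t:gap}). For i.i.d.\ pairs with finite support this gives a dichotomy, decided by whether the support graph has a bipartite component (Corollary~\ref{c:finite}).

The closest earlier moment bounds concern the usual gradient, in which all differences are taken at the same point. There the order is \(\sqrt p\); see \citet{boucheron2005}, and \citet{benefraim2008} for the cube. On the cube, the path increments have the same marginal laws as these differences, so the two square functions have the same \(L^2\) norm. Their joint laws differ, and this is what the example exploits. For independent copies, Gaussian tails under a bound on the path increments follow from exponential martingale inequalities of the kind used by \citet{kuzborskij2019}. Our upper bound uses standard martingale tools. The example is the main contribution, and we know of no earlier one that rules out the order \(\sqrt p\).

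Throughout, the pairs \((X_i,Y_i)\), \(1\le i\le n\), are independent, and \((X_i,Y_i)\stackrel d=(Y_i,X_i)\). For a real measurable \(f\) we write
\[
Z_i=f(X_1,\ldots,X_i,Y_{i+1},\ldots,Y_n),\qquad
S=\Big(\sum_{i=1}^n(Z_i-Z_{i-1})^2\Big)^{1/2}.
\]
The \emph{antipodal case} is the one where \(X\) is uniform on \(\{-1,1\}^n\) and \(Y=-X\). The known result is the following.

\begin{theorem}[\citealp{baslingker2026}]\label{t:BV}
\(\|Z_n-Z_0\|_2\le \|S\|_2\).
\end{theorem}

Our main result limits how far it can be strengthened.

\begin{theorem}\label{t:example}
There is an absolute constant \(C\) with the following property. For every \(t\ge1\) there are \(n\) and \(f:\{-1,1\}^n\to\mathbb R\) such that, in the antipodal case,
\[
S\le 1\ \text{ everywhere},\qquad P(Z_n-Z_0\ge t)\ge e^{-Ct}.
\]
In particular, taking \(t=p\) gives \(\|Z_n-Z_0\|_p\ge e^{-C}p\,\|S\|_\infty>0\).
\end{theorem}

The construction is in the next section. We first show that nothing worse can happen.

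\begin{theorem}\label{t:upper}
For independent exchangeable pairs, every measurable \(f\) and every \(p\ge2\),
\[
\|Z_n-Z_0\|_p\le 6p\,\|S\|_p .
\]
If \(S\le1\) almost surely, then \(P(|Z_n-Z_0|\ge t)\le e^{2-t/17}\) for all \(t\ge0\).
\end{theorem}

The proof combines the dual form of Doob's inequality with the good-\(\lambda\) method of \citet{burkholder1973}. Each costs a factor of order \(\sqrt p\).

\begin{proof}
We start with the antipodal case. Let \(\mathcal F_i=\sigma(X_1,\ldots,X_i)\) and \(M_i=E[f(X)|\mathcal F_i]-Ef(X)\). Then \(M_i-M_{i-1}=X_ib_i\), where \(b_i\) is \(\mathcal F_{i-1}\)-measurable. Put \(Q=\sum_ib_i^2\). The vector \((Y_{i+1},\ldots,Y_n)\) is uniform and independent of \(\mathcal F_i\), so
\[
E[Z_i-Z_{i-1}|\mathcal F_i]=2X_ib_i,\qquad 4b_i^2\le E[(Z_i-Z_{i-1})^2|\mathcal F_i].
\]
Let \(q\) be the exponent conjugate to \(p/2\), and let \(W\ge0\) have \(\|W\|_q=1\). By the inequalities of H\"older and Doob,
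\[
4E[WQ]\le E\big[S^2\max_iE[W|\mathcal F_i]\big]\le \frac p2\,\|S\|_p^2 .
\]
Taking the supremum over \(W\) gives
\begin{equation}\label{e:Q}
\|\sqrt Q\|_p\le\sqrt{p/8}\,\|S\|_p .
\end{equation}

Let \(M^*=\max_i|M_i|\), fix \(t>0\), and let \(T\) be the first time that \(|M_i|>t\). If \(M^*>3t\) and \(4pQ\le t^2\), then \(|M_T|\le2t\), so \(|M_i-M_T|>t\) for some \(i>T\). Since \(\cosh x\le e^{x^2/2}\), the process
\[
\exp\Big(\lambda(M_i-M_T)-\frac{\lambda^2}2\sum_{T<j\le i}b_j^2\Big),\qquad i\ge T,
\]
is a supermartingale started at 1. On the event just described it reaches \(e^{2p}\) for one of the two values \(\lambda=\pm4p/t\). Hence
\[
P(M^*>3t)\le 2e^{-2p}P(M^*>t)+P(4pQ>t^2).
\]
Integrate against \(pt^{p-1}dt\) and use \(2e^{-2p}\le 3^{-p}/2\). We get \(\|M^*\|_p\le 6\sqrt{2p}\,\|\sqrt Q\|_p\), which is at most \(3p\|S\|_p\) by \eqref{e:Q}. Both \(Z_0\) and \(Z_n\) have the law of \(f(X)\), so \(\|Z_n-Z_0\|_p\le2\|M_n\|_p\le6p\|S\|_p\).

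For general pairs we use the reduction of \citet{baslingker2026}. Swap \(X_i\) and \(Y_i\) according to independent fair signs. This preserves the joint law. Given the original pairs, we are in the antipodal case for a function of the signs. Apply that case and take expectations of \(p\)th powers.

The tail bound is trivial for \(t<34\). For \(t\ge34\) it is Markov's inequality with \(p=t/17\).
\end{proof}

\begin{remark}
For \(1<p<2\) the inequality also holds with a constant depending only on \(p\). Replace \eqref{e:Q} by the inequality \(\|(\sum_i E[a_i|\mathcal F_i]^2)^{1/2}\|_p\le C_p\|(\sum_i a_i^2)^{1/2}\|_p\) of \citet{stein1970}, and use Burkholder's square function inequality. We do not know whether it holds for \(p=1\).
\end{remark}

\section*{Construction of the example}

The idea is to make \(Z_i\) resemble \(\log (n/|i-\tau|)\), cut off at a height \(m\), near some time \(\tau\). Such a peak can be tall while its squared increments have a bounded sum. The function \(f\) sees neither \(i\) nor \(\tau\), so it will read \(|i-\tau|\) from \(m+1\) clocks running at geometrically spaced speeds. Each clock works with probability bounded below, which accounts for the exponential tail. The clocks are noisy, and reading them directly would add a constant to \(S^2\) for each one. We read them through a Cantor function instead, so that the noise of the slower working clocks has no effect.

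We begin with a single clock. Set \(\eta=1/400\) and \(\alpha=\log2/\log5<1/2\). An \emph{arc} is a set of cyclically consecutive elements of \(\mathbb Z_d\), possibly empty or all of \(\mathbb Z_d\). Its length \(|J|\) is its cardinality divided by \(d\). For \(v\in\{-1,1\}^{\mathbb Z_d}\) let
\[
v(J)=\frac1{\sqrt d}\sum_{j\in J}v_j,\qquad
\phi(v)=\frac12\max_{J\text{ arc}}\Big(\big|v(J)-|J|\big|-\eta|J|^\alpha\Big).
\]
The empty arc shows that \(\phi\ge0\). If \(\phi(v)\) is small, then flipping an arc makes \(\phi\) display its length, as part (b) below shows.

\begin{lemma}\label{l:clock}
\begin{enumerate}
\item[(a)] Flipping one entry of \(v\) changes \(\phi(v)\) by at most \(d^{-1/2}\).
\item[(b)] If \(v'\) is \(v\) with the entries on an arc \(I\) flipped, then \(\big|\phi(v')-|I|\big|\le5\phi(v)+2\eta|I|^\alpha\).
\item[(c)] There is an absolute \(c_0>0\) such that, for every \(\delta>0\) and all large enough \(d\), a uniformly random \(v\) satisfies \(P(\phi(v)<\delta)\ge c_0\).
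\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), write \(\phi=\phi(v)\), so that \(\big|v(J)-|J|\big|\le2\phi+\eta|J|^\alpha\) for every arc \(J\). We have \(v'(J)=v(J)-2v(J\cap I)\). The set \(J\cap I\) consists of at most two disjoint arcs, of total length at most \(|I|\). Therefore
\[
\big|v'(J)-|J|\big|-\eta|J|^\alpha\le 2\phi+2\big(|I|+4\phi+2\eta|I|^\alpha\big),
\]
which is the upper bound on \(\phi(v')\). Taking \(J=I\) gives \(\phi(v')\ge|I|-\phi-\eta|I|^\alpha\).

For (c), define for continuous \(w:[0,1]\to\mathbb R\)
\[
\Phi(w)=\sup_{0\le s\le t\le1}\Big(|w(t)-w(s)-(t-s)|-\frac\eta2(t-s)^\alpha\Big).
\]
Let \(w_d\) be the linearly interpolated, diffusively rescaled walk with steps \(v_1,\ldots,v_d\). An arc is a union of at most two intervals, so \(\phi(v)\le\Phi(w_d)\). Since \(\Phi\) is continuous in the uniform norm, Donsker's theorem gives
\[
\liminf_{d\to\infty}P(\phi(v)<\delta)\ge P(\Phi(B)<\delta)\ge P(\Phi(B)=0),
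\]
where \(B\) is Brownian motion. It remains to check that the last probability is positive.

Use L\'evy's expansion \(B(t)=\zeta t+\sum_{j\ge0}2^{-j/2}\sum_{l=1}^{2^j}\zeta_{jl}\Lambda_{jl}(t)\). Here the coefficients are independent standard normals, and \(\Lambda_{jl}\) is the tent of height \(1/2\) on the \(l\)th dyadic interval of length \(2^{-j}\). For any \(b>0\), the event that \(|\zeta-1|\le b\) and \(|\zeta_{jl}|\le b(j+1)\) for all \(j,l\) has positive probability, because \(\sum_j2^jP(|\zeta|>b(j+1))<\infty\). On this event the increments of \(B(t)-t\) over a time \(u\le1\) are at most
\[
bu+b\sum_{j\ge0}(j+1)2^{-j/2}\min(1,2^ju)\le b\Big(1+\sum_{j\ge0}(j+1)2^{(\alpha-1/2)j}\Big)u^\alpha .
\]
For small \(b\) this is at most \(\eta u^\alpha/2\), and then \(\Phi(B)=0\).
\end{proof}

Next we describe how the clocks are read. For \(y\in[0,1]\) let
\[
\psi_0(y)=1,\quad \psi_1(y)=1-\frac y3,\quad \psi_2(y)=\frac{1+y}3,\quad \psi_3(y)=\frac{1-y}3,\quad \psi_4(y)=0 .
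\]
These are the branches of a Cantor function in base 5. They satisfy
\begin{equation}\label{e:match}
\psi_{j-1}(0)=\psi_j(0)\ \text{ for } j=1,3,\qquad \psi_{j-1}(1)=\psi_j(1)\ \text{ for }j=2,4.
\end{equation}
Define \(\Psi:[0,\infty)\times[0,1]\to[0,1]\) by \(\Psi(z,y)=\psi_j(y)\) for \(z\in A_j\), where
\[
A_0=[0,0.19],\quad A_1=[0.21,0.39],\quad A_2=[0.41,0.59],\quad A_3=[0.61,0.79],\quad A_4=[0.81,\infty),
\]
and by linear interpolation in \(z\) across the four gaps. Then \(\Psi\) is \(34\)-Lipschitz in \(z\) and \(1/3\)-Lipschitz in \(y\). Let \(\chi\) equal 1 on \([0,0.35]\), equal 0 on \([0.45,\infty)\), and be linear in between.

Fix integers \(m\ge1\) and \(d\ge10^4\), and put \(d_k=5^kd\) and \(n=d_m\). Fix also sign vectors \(\sigma^k\in\{-1,1\}^{\mathbb Z_{d_k}}\) for \(0\le k\le m\). For \(x\in\{-1,1\}^n\), the state and the reading of the \(k\)th clock are
\[
v^k_j=\sigma^k_j\prod_{i\equiv j\ (\mathrm{mod}\ d_k)}x_i\quad (j\in\mathbb Z_{d_k}),\qquad \xi_k=\phi(v^k).
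\]
Starting from \(g_{-1}=0\), define for \(0\le r\le m\)
\[
g_r=\Psi(\xi_r,g_{r-1}),\qquad h_r=\chi\Big(\max_{r<k\le m}2^{k-r}\xi_k\Big),\qquad F_r=h_rg_r,\qquad F=\sum_{r=0}^mF_r .
\]
The empty maximum is 0, so \(h_m=1\). Note that \(0\le h_0\le h_1\le\dots\le h_m\). All these quantities are functions of \(x\).

\begin{proposition}\label{p:path}
For all \(m\), \(d\), \((\sigma^k)\) as above, the function \(F\) satisfies \(S\le10^7\) at every point of the cube in the antipodal case.
\end{proposition}

\begin{proof}
Fix \(x\). Write \(\xi_k(i)\), \(g_r(i)\), and so on for the values at \((x_1,\ldots,x_i,-x_{i+1},\ldots,-x_n)\), and write \(\Delta\) for the increment from time \(i-1\) to time \(i\).

Each step flips one entry of each \(v^k\). By Lemma~\ref{l:clock}(a),
\begin{equation}\label{e:crude}
|\Delta\xi_r|\le d_r^{-1/2},\qquad |\Delta h_r|\le10\,d_r^{-1/2},\qquad|\Delta g_r|\le136\,d_r^{-1/2}.
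\end{equation}
The second bound uses \(2<\sqrt5\). The third follows by induction from \(|\Delta g_r|\le34d_r^{-1/2}+|\Delta g_{r-1}|/3\), since \(34+136\sqrt5/3<136\).

Let \(R\) be the least index for which \(h_R(\tau)>0\) at some time \(\tau\in\{0,\ldots,n\}\), and fix such a \(\tau\). Then \(F_r\) vanishes along the whole path for \(r<R\), and \(\xi_k(\tau)\le0.45\cdot2^{R-k}\) for \(k>R\). Set
\[
K=R+10,\qquad t_k=t_k(i)=|i-\tau|/d_k,\qquad \langle t\rangle=\operatorname{dist}(t,2\mathbb Z).
\]
Between times \(\tau\) and \(i\), the entries of \(v^k\) are flipped one after another around the cycle. Those flipped an odd number of times form an arc of length \(\langle t_k\rangle\). So Lemma~\ref{l:clock}(b) shows that the clocks from \(K\) onward are accurate at all times:
\begin{equation}\label{e:accurate}
|\xi_k(i)-\langle t_k\rangle|\le3\cdot2^{R-k}+2\eta\langle t_k\rangle^\alpha\le0.01,\qquad K\le k\le m .
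\end{equation}

We first show that these clocks add no noise, in the sense that
\begin{equation}\label{e:contract}
|\Delta g_k|\le|\Delta g_{k-1}|/3,\qquad K<k\le m.
\end{equation}
This is clear if \(\xi_k(i-1)\) and \(\xi_k(i)\) lie in the same \(A_j\). Otherwise, since they differ by at most \(0.01\), one of them lies in a gap, and both are within \(0.02\) of \(j/5\) for some \(j\in\{1,2,3,4\}\). At both times, \(\langle t_k\rangle\) is then within \(0.03\) of \(j/5\). Now \(\langle t_{k-1}\rangle=\langle5\langle t_k\rangle\rangle\), so \eqref{e:accurate} puts \(\xi_{k-1}\) within \(0.16\) of \(\langle j\rangle\).

If \(j\) is odd, this gives \(\xi_{k-1}\in A_4\) and \(g_{k-1}=0\) at both times. If \(j\) is even, it gives \(\xi_{k-1}\in A_0\) and \(g_{k-1}=1\) at both times. In either case \eqref{e:match} shows that \(\Psi(\cdot,g_{k-1})\) is constant within distance \(0.02\) of \(j/5\). Thus \(\Delta g_k=0\), and \eqref{e:contract} is proved.

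Next we show that for \(K\le r\le m\) the factor \(h_r\) changes only while \(g_r\) vanishes:
\begin{equation}\label{e:gate}
h_r=1\ \text{ if }t_r\le0.82,\qquad g_r=0\ \text{ if }0.82\le t_r\le1.18,\qquad h_r=0\ \text{ if }t_r\ge1.18 .
\end{equation}
In the first case, for \(r<k\le m\) we have \(t_k=5^{r-k}t_r\) and \(t_k^\alpha\le2^{r-k}\). The first inequality in \eqref{e:accurate} then gives
\[
2^{k-r}\xi_k\le0.4\,t_r+3\cdot2^{R-r}+2\eta<0.35 .
\]
In the second case \(\xi_r\ge\langle t_r\rangle-0.01\ge0.81\). In the third, let \(k>r\) be least with \(t_k\le1\); it exists and is at most \(m\) because \(t_m\le1\). If \(k=r+1\), then \(t_k\ge0.236\) and \(2\xi_k\ge0.452\). If \(k\ge r+2\), then \(t_k>0.2\) and \(2^{k-r}\xi_k\ge0.76\). This proves \eqref{e:gate}.

So for \(K\le r\le m\) we have \(F_r=g_r\) when \(t_r\le1.18\), and \(F_r=0\) when \(t_r\ge0.82\). One step changes \(t_r\) by at most \(10^{-4}\). Hence \(|\Delta F_r|\le|\Delta g_r|\), and \(\Delta F_r\ne0\) for at most \(3d_r\) steps. By \eqref{e:contract} and \eqref{e:crude},
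\begin{equation}\label{e:slow}
\sum_{i}(\Delta F_r)^2\le3d_r\cdot9^{K-r}\cdot\frac{136^2}{d_K}=3\cdot136^2\,(5/9)^{r-K}.
\end{equation}

At most ten indices remain, namely those with \(R\le r<K\) and \(r\le m\). For each of them, \(\Delta F_r\neq0\) for at most \(3d_K\) steps. If \(K\le m\), this follows from \(h_r\le h_K\) and \eqref{e:gate}. If \(K>m\), it holds because \(n\le d_K\). By \eqref{e:crude},
\begin{equation}\label{e:fast}
\sum_i(\Delta F_r)^2\le3d_K\cdot\frac{146^2}{d_r}\le3\cdot146^2\cdot5^{10}.
\end{equation}
The square roots of the bounds \eqref{e:slow} sum to less than \(10^3\), and those of \eqref{e:fast} to less than \(8\cdot10^6\). The triangle inequality in \(\ell^2\) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:example}]
Let \(m+1=\lceil10^7t\rceil\) and \(\delta=2^{-m-10}\). Take \(d\ge10^4\) so large that Lemma~\ref{l:clock}(c) holds for every cycle length at least \(d\). If the \(\sigma^k\) are chosen independently and uniformly, then for each fixed \(x\) the vectors \(v^0,\ldots,v^m\) are independent and uniform. By Fubini's theorem we can therefore fix the \(\sigma^k\) so that
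\[
P\big(\xi_k(X)<\delta\text{ for all }0\le k\le m\big)\ge c_0^{m+1}.
\]
On this event \(g_r(X)=h_r(X)=1\) for all \(r\), so \(F(X)=m+1\). Since \(n=d_m\), we have \(v^m(-X)=-v^m(X)\). Lemma~\ref{l:clock}(b) for the full arc gives \(\xi_m(-X)\ge1-5\delta-2\eta\ge0.99\). Thus \(g_m(-X)=0\), and \(h_r(-X)=0\) for \(r<m\), so \(F(-X)=0\).

The function \(f=10^{-7}F\) has \(S\le1\) by Proposition~\ref{p:path}, and \(Z_n-Z_0\ge t\) with probability at least \(c_0^{m+1}\ge c_0^{2\cdot10^7t}\).
\end{proof}

\section*{When Gaussian tails survive}

In the antipodal case the operator \(a\mapsto E[a(Y_i)|X_i]\) has the eigenvalue \(-1\). The next result shows that a spectral gap at \(-1\) restores Gaussian concentration, even in a self-normalized form. Independent copies satisfy the hypothesis with \(\epsilon=1\).

\begin{theorem}\label{t:gap}
Let the pairs be independent and exchangeable, and let \(0<\epsilon\le1\). Suppose that for all \(i\) and all bounded measurable \(a\),
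\begin{equation}\label{e:gap}
E\big(a(X_i)+a(Y_i)\big)^2\ge2\epsilon\,Ea(X_i)^2 .
\end{equation}
Then for every measurable \(f\) and real \(\lambda\),
\[
E\exp\big(\lambda(Z_n-Z_0)-7\lambda^2S^2/\epsilon\big)\le1 .
\]
In particular, \(S\le1\) almost surely implies \(P(|Z_n-Z_0|\ge t)\le2e^{-\epsilon t^2/28}\) for \(t\ge0\).
\end{theorem}

The proof adapts the perturbation method of \citet{davies1987}. See \citet{coulhon2005} for a discrete-time version of that method.

\begin{proof}
Replacing \(f\) by \(\lambda f\), we may take \(\lambda=1\). Put \(c=7/\epsilon\), \(\theta=\epsilon/12\) and \(\kappa(t)=e^{t-ct^2}\). We claim that for all real \(t,A,B\),
\begin{equation}\label{e:two}
A^2\kappa(t)+B^2\kappa(-t)\le A^2+B^2+\theta(A-B)^2 .
\end{equation}
By symmetry assume \(t\ge0\). Only the case \(x:=t-ct^2>0\) needs proof, and then \(x<1\). Let \(y=t+ct^2\). Using \(e^x\le1/(1-x)\) and \(e^y\ge1+y\), we get
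\[
\frac1{e^x-1}-\frac1{1-e^{-y}}\ge\frac1x-\frac1y-2\ge2c-2\ge\frac1\theta .
\]
Cauchy--Schwarz applied to \(A=B+(A-B)\) now gives \((e^x-1)A^2\le(1-e^{-y})B^2+\theta(A-B)^2\), which is \eqref{e:two}.

Next consider one pair \((X,Y)\) satisfying \eqref{e:gap}. For bounded measurable \(u,v\ge0\) and measurable \(g\), we show that
\begin{equation}\label{e:step}
2E\big[u(X)v(Y)\kappa(g(Y)-g(X))\big]\le Eu(X)^2+Ev(X)^2 .
\end{equation}
Write \(u,v\) for the values at \(X\) and \(u',v'\) for the values at \(Y\). Set
\[
A=\sqrt{uv'},\qquad B=\sqrt{u'v},\qquad D=(u-v')^2+(u'-v)^2 .
\]
Applying \eqref{e:gap} to \(u-v\) gives \(\epsilon E(u-v)^2\le ED\). Since \(A\) lies between \(u\) and \(v'\), and \(B\) lies between \(u'\) and \(v\), we have \(|A-B|\le|u-v'|+|u-v|+|v-u'|\). Therefore \(E(A-B)^2\le6ED/\epsilon\). By exchangeability and \eqref{e:two}, the left side of \eqref{e:step} is at most
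\[
E(A^2+B^2)+\theta E(A-B)^2\le \Big(Eu^2+Ev^2-\frac12ED\Big)+\frac12ED,
\]
as required.

Finally, let \(W_i=(X_1,\ldots,X_i,Y_{i+1},\ldots,Y_n)\) and \(L_i=\prod_{j\le i}\kappa(Z_j-Z_{j-1})\), and write \(E[L_i|W_i]=u_i(W_i)\). The \(u_i\) are bounded because \(\kappa\) is. The variable \(L_{i-1}\) is a function of \(W_{i-1}\) and \(Y_1,\ldots,Y_{i-1}\), so it is conditionally independent of \(X_i\) given \(W_{i-1}\). Hence
\[
2Eu_i(W_i)^2=2E\big[u_{i-1}(W_{i-1})\,\kappa(Z_i-Z_{i-1})\,u_i(W_i)\big]\le Eu_{i-1}(W_{i-1})^2+Eu_i(W_i)^2 .
\]
The inequality is \eqref{e:step} for the pair \((Y_i,X_i)\), given the \(n-1\) coordinates shared by \(W_{i-1}\) and \(W_i\). As \(u_0=1\), it follows that \((EL_n)^2\le Eu_n(W_n)^2\le1\). The tail bound is Markov's inequality with \(\lambda=\pm\epsilon t/14\).
\end{proof}

The order \(1/\epsilon\) in the exponential bound is optimal.

\begin{proposition}\label{p:eps}
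Let \(0<\epsilon\le1\), let \(X_i\) be a fair sign, and let \(Y_i=B_iX_i\), where \(B_i\) is an independent sign with \(P(B_i=1)=\epsilon/2\). Then \eqref{e:gap} holds. If \(c>0\) and \(E\exp(\lambda(Z_n-Z_0)-c\lambda^2S^2)\le1\) for all \(n\), \(f\) and \(\lambda\), then \(c\ge1/(4\epsilon)\).
\end{proposition}

\begin{proof}
Condition \eqref{e:gap} follows from \(EX_iY_i=\epsilon-1\). Let \(n+1\) be a power of two, write \(\oplus\) for binary addition without carries, and set
\[
f(x)=\bigoplus_{i:\,x_i=1}\big(i\oplus(i-1)\big)\in\{0,\ldots,n\}.
\]
The elements \(i\oplus(i-1)\) generate \(\{0,\ldots,n\}\) under \(\oplus\), so \(Z_0\) is uniform on this set. It is also independent of \((B_i)\). If \(Z_0=0\) and all \(B_i=-1\), then \(Z_i=i\) for every \(i\). Thus
\[
\frac{(1-\epsilon/2)^n}{n+1}\,e^{n(\lambda-c\lambda^2)}\le1 .
\]
Taking \(\lambda=1/(2c)\) and letting \(n\to\infty\) gives \(1/(4c)\le-\log(1-\epsilon/2)\le\epsilon\).
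\end{proof}

\section*{Finite support case}

Let \((X,Y)\) be an exchangeable pair with finitely many values. Its \emph{support graph} has the atoms of \(X\) as vertices, with an edge between \(x\) and \(y\) when \(P(X=x,Y=y)>0\). Loops are allowed and count as odd cycles.

\begin{corollary}\label{c:finite}
Let the pairs \((X_i,Y_i)\) be independent copies of such a pair.
\begin{enumerate}
\item[(a)] If no component of the support graph is bipartite, there is \(c>0\), depending only on the law of the pair, such that \(S\le1\) almost surely implies \(P(|Z_n-Z_0|\ge t)\le2e^{-ct^2}\) for all \(n\), \(f\) and \(t\ge 0\).
\item[(b)] If some component is bipartite, then for every \(t\ge1\) there are \(n\) and \(f\) with \(S\le1\) almost surely and \(P(Z_n-Z_0\ge t)\ge e^{-Ct}/2\), where \(C\) is the constant of Theorem~\ref{t:example}.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), a function with \(a(Y)=-a(X)\) almost surely vanishes on every component. The space of functions is finite dimensional, so \eqref{e:gap} holds for some \(\epsilon>0\), and Theorem~\ref{t:gap} applies.

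In case (b), let \(a\) equal \(1\) and \(-1\) on the two sides of a bipartite component and 0 elsewhere. Then \(a(Y)=-a(X)\) almost surely. Let \(f_0\) be the function given by Theorem~\ref{t:example}, and let \(n_0\) be its number of variables. Define \(f(x_1,\ldots,x_n)\) by applying \(f_0\) to the first \(n_0\) nonzero terms of \(a(x_1),\ldots,a(x_n)\), with \(f=0\) if there are fewer.

The set of positions of the nonzero terms does not change along the path. Given this set, those terms are independent fair signs, by exchangeability. So whenever there are at least \(n_0\) of them, \(S\) and \(Z_n-Z_0\) have the same conditional law as for \(f_0\) in the antipodal case. Otherwise both vanish. For large \(n\) there are at least \(n_0\) nonzero terms with probability at least \(1/2\).
\end{proof}

\begin{remark}
Applied to the signs of the coordinates, the example also works when \(X_i\) is Gaussian and \(Y_i=-X_i\). In the sign-flipping illustration of \citet{baslingker2026}, a bound on \(S\) therefore gives only exponential tails when every sign is flipped. If each sign is kept with a fixed positive probability, Theorem~\ref{t:gap} gives Gaussian tails.
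\end{remark}

\begin{thebibliography}{99}

\bibitem[Baslingker and Vir\'ag(2026)]{baslingker2026}
Baslingker, J. and Vir\'ag, B. (2026). The Efron--Stein inequality for identically distributed pairs, arXiv:2605.05388.

\bibitem[Ben Efraim and Lust-Piquard(2008)]{benefraim2008}
Ben Efraim, L. and Lust-Piquard, F. (2008). Poincar\'e type inequalities on the discrete cube and in the CAR algebra, \emph{Probability Theory and Related Fields} \textbf{141}: 569--602.

\bibitem[Boucheron et al.(2005)]{boucheron2005}
Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables, \emph{The Annals of Probability} \textbf{33}: 514--560.

\bibitem[Burkholder(1973)]{burkholder1973}
Burkholder, D. L. (1973). Distribution function inequalities for martingales, \emph{The Annals of Probability} \textbf{1}: 19--42.

\bibitem[Coulhon et al.(2005)]{coulhon2005}
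Coulhon, T., Grigor'yan, A. and Zucca, F. (2005). The discrete integral maximum principle and its applications, \emph{Tohoku Mathematical Journal} \textbf{57}: 559--587.

\bibitem[Davies(1987)]{davies1987}
Davies, E. B. (1987). Explicit constants for Gaussian upper bounds on heat kernels, \emph{American Journal of Mathematics} \textbf{109}: 319--333.

\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance, \emph{The Annals of Statistics} \textbf{9}: 586--596.

\bibitem[Kuzborskij and Szepesv\'ari(2019)]{kuzborskij2019}
Kuzborskij, I. and Szepesv\'ari, C. (2019). Efron--Stein PAC-Bayesian inequalities, arXiv:1909.01931.

\bibitem[Steele(1986)]{steele1986}
Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics, \emph{The Annals of Statistics} \textbf{14}: 753--758.

\bibitem[Stein(1970)]{stein1970}
Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press.

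\end{thebibliography}
\end{document}
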